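\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{enumerate}
\DeclareMathOperator{\e}{\mathrm{e}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Output Corridor Impulsive Control of Relaxation Systems of Any Order:\\
An Exact Plant-independent Global Stability Criterion for Negative Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the global behavior of a linear plant under amplitude- and
frequency-modulated impulsive feedback. The plant has any finite order, and its
impulse response is a convex combination of decaying exponentials, as in
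multi-compartment models of intravenous boluses. The modulation functions are
continuous, bounded away from zero and infinity, and monotone in the sense of
negative feedback. We prove that such a controller makes the periodic solution
known as the 1-cycle globally asymptotically stable for every plant of this class
if and only if it does so for every first-order plant. Both properties are
equivalent to an explicit inequality that involves the modulation functions only.
For a given plant, it is enough to check this inequality on a computable interval.
The ultimate bounds recently found for first-order plants are extended to the whole
class and strictly tightened whenever they do not already yield convergence. Two
paracetamol dosing laws illustrate the results.
\end{abstract}

\section{INTRODUCTION}

A drug given in boluses can be regulated by changing the size of the next dose and
the waiting time after it. When both are computed from a measurement, the controller
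is a pulse modulator, and the closed loop is a hybrid system. The desired regime
consists of equal doses at equal intervals and is called a 1-cycle. Convergence to it
cannot be taken for granted: even with a first-order plant, monotone negative feedback
can produce long cycles and chaos~\cite{ZCM12}.

For plants of higher order, much of the theory concerns the Impulsive Goodwin's
Oscillator, whose continuous part is a cascade. Existence and uniqueness of its
1-cycle are studied in~\cite{PRM24}. For third-order cascades, 1-cycles that fill a
prescribed output corridor are constructed in~\cite{MPZ24,MP26a}, and an exact test of
their local stability is given in~\cite{MPZ25}. The general theory of pulse-modulated
systems supplies sufficient stability conditions in the frequency domain~\cite{GC98}.

The closest work is that of Medvedev and Proskurnikov~\cite{MP26}, who treat
non-local attractivity for a first-order plant. Besides a contraction test
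\cite[Lemma~1]{MP26}, they show that negative feedback drives the sampled output to an
interval $[m_*,M_*]$. Its endpoints are the extreme fixed points of $\Psi\circ\Psi$,
where $\Psi$ is a static characteristic of the loop \cite[Lemma~2]{MP26}. Global
attractivity follows if $m_*=M_*$ \cite[Corollary~1]{MP26}. These conditions are only
sufficient, and they do not cover a drug that also spreads into peripheral
compartments.

For a continuous self-map of a compact interval, all orbits converge exactly when
there is no orbit of least period two~\cite{Coppel55}. Carrying one-dimensional
information of this kind to higher dimensions is a familiar strategy for difference
and delay equations~\cite{EJ08,LR09}. In the present problem it meets an obstacle:
under frequency modulation, the weights with which past doses enter the output depend
on the solution itself.

\paragraph*{Contributions}
We consider monotone negative feedback and plants of any order whose impulse response
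is a convex combination of decaying exponentials. First, the bounds of~\cite{MP26} are
proved for all these plants and strictly improved whenever $m_*<M_*$, including for
order one (Theorem~\ref{th.bounds}). Second, the requirement $m_*=M_*$ is replaced by
an explicit inequality between the modulation functions on $[m_*,M_*]$. Imposed on the
whole half-line, this inequality is \emph{necessary and sufficient} for global
stability with every plant of the class, so first-order plants are the worst case
(Theorem~\ref{th.main}, the main result). Third, we derive a slope condition whose
constant is optimal and independent of the plant (Corollary~\ref{cor.slope}). Cascades
lie outside the class considered here.

\section{PROBLEM FORMULATION}

The plant is written in modal coordinates $x\in\mathbb R^N$, $N\ge1$:
\begin{equation}\label{eq.plant}
\dot x_i=-k_ix_i,\qquad y=\av{x}\triangleq\sum_{i=1}^Nc_ix_i,
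\end{equation}
where $0<k_1<\dots<k_N$, $c_i>0$, and $\sum_ic_i=1$. With $y_n\triangleq y(t_n^-)$ and
$\one\triangleq(1,\dots,1)^\top$, the feedback is
\begin{equation}\label{eq.fb}
x(t_n^+)=x(t_n^-)+F(y_n)\one,\quad t_{n+1}=t_n+\Phi(y_n).
\end{equation}
The initial state and the first firing time $t_0\ge0$ are arbitrary. For $N=1$, this
is the model of~\cite{MP26}.

The impulse response $\sum_ic_i\e^{-k_it}$ is completely monotone, i.e.,
\eqref{eq.plant} is a relaxation system~\cite{Willems72}. The class includes the stable
mammillary models of pharmacokinetics, with dosing and measurement in the central
compartment. The normalization $\sum_ic_i=1$ means that a dose is measured by the
output jump it causes. A static monotone output nonlinearity can be absorbed into $F$
and $\Phi$.

Throughout the paper, $F$ and $\Phi$ are \emph{continuous}, $F$ is
\emph{non-increasing}, $\Phi$ is \emph{non-decreasing}, and
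\begin{equation}\label{eq.sat}
0<F_1\le F(\cdot)\le F_2,\qquad 0<\Phi_1\le\Phi(\cdot)\le\Phi_2.
\end{equation}
Both functions are extended to $y<0$ by their values at zero. The output just after an
impulse fired at the level $y$ is
\[
p(y)\triangleq y+F(y).
\]

\paragraph*{\bf Plant-independent stability problem}
Describe all pairs $F,\Phi$ for which the 1-cycle of \eqref{eq.plant}, \eqref{eq.fb}
is globally stable, whatever the order and the parameters of the plant.

\section{Background results}

The facts in this section are elementary. Proofs are included for completeness.

\subsection*{The return map and the 1-cycle}

Let $D(T)\triangleq\operatorname{diag}(\e^{-k_iT})$. The states $x(t_n^-)$ are iterates
of the \textbf{return map}
\[
Q(x)\triangleq D(\Phi(y))\,(x+F(y)\one),\qquad y=\av{x}.
\]
A function $W$ of $k>0$ will be identified with the vector
$(W(k_1),\dots,W(k_N))^\top$ where a vector is needed. Put
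\begin{gather*}
\mu_T(k)\triangleq\frac1{\e^{kT}-1},\qquad G(T)\triangleq\av{\mu_T},\\
\Psi(y)\triangleq F(y)\,G(\Phi(y)).
\end{gather*}
The fixed points of $Q$ are the vectors $x_*=F(y_*)\mu_{\Phi(y_*)}$ with
$y_*=\Psi(y_*)$. As $\Psi$ is continuous, positive and non-increasing, there is exactly
one. The corresponding periodic solution is the \textbf{1-cycle}. We call it
\textbf{globally stable} if $x_*$ is Lyapunov stable and attracts all orbits of $Q$. An
orbit of $Q$ of least period two is a \textbf{2-cycle}.

As in~\cite{MP26}, $m_*>0$ and $M_*$ denote the least and the greatest fixed points of
$\Psi\circ\Psi$. Since $\Psi$ permutes these fixed points and reverses their order,
$\Psi(m_*)=M_*$ and $\Psi(M_*)=m_*$.

\subsection*{The output corridor}

Along the 1-cycle, the output decays from $p(y_*)$ to $y_*$. Hence it spans a corridor
$[y_{\min},y_{\max}]$, $0<y_{\min}<y_{\max}$, exactly when
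\begin{equation}\label{eq.corridor}
F(y_{\min})=\lambda,\qquad\Phi(y_{\min})=T,
\end{equation}
where $\lambda=y_{\max}-y_{\min}$ and $G(T)=y_{\min}/\lambda$. The last equation has a
unique root, because $G$ decreases from $\infty$ to $0$. Thus \eqref{eq.corridor} and
global stability together solve the corridor problem for all initial states.

\subsection*{The attractor}

\begin{proposition}\label{prop.attr}
There is a nonempty compact set $\mathcal A\subset(0,\infty)^N$ with
$Q(\mathcal A)=\mathcal A$ that attracts each bounded set uniformly. Denote
\[
\ell\triangleq\min_{x\in\mathcal A}\av{x},\qquad L\triangleq\max_{x\in\mathcal A}\av{x}.
\]
If $\ell=L$, the 1-cycle is globally stable.
\end{proposition}
\begin{proof}
For $b\ge b_0\triangleq F_2\mu_{\Phi_1}(k_1)$, the cube $C_b=[-b,b]^N$ is mapped into
itself. By compactness, $\mathcal A=\bigcap_nQ^n(C_b)$ is nonempty, is mapped onto
itself, and attracts $C_b$ uniformly. Each $x\in\mathcal A$ has a bounded backward
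orbit. In terms of its doses $\lambda_{-j}$ and intervals $T_{-j}$,
\[
x_i=\sum_{j\ge1}\lambda_{-j}\e^{-k_i(T_{-1}+\dots+T_{-j})}\in(0,b_0].
\]
So $\mathcal A\subset C_{b_0}$, and $\mathcal A$ does not depend on $b$. If $\ell=L$,
then $Q$ acts on $\mathcal A$ as a single affine contraction. Being onto, it forces
$\mathcal A=\{x_*\}$. Uniform attraction and continuity of $Q$ then give Lyapunov
stability.
\end{proof}

\subsection*{An invariant cone}

The next statement expresses the classical mammillary realization of a sum of
exponentials.

\begin{proposition}\label{prop.cone}
There are linear functionals $z_1,\dots,z_{N-1}$ with $z_j(\one)=0$ such that the cone
\[
\mathcal K\triangleq\{x:\av{x}\ge0,\ z_j(x)\ge0\text{ for all }j\}
\]
satisfies $D(T)\mathcal K\subseteq\mathcal K$ for $T\ge0$. If $x_1\ge\dots\ge x_N\ge0$,
then $x\in\mathcal K$. If all these inequalities are strict, then
$x\in\operatorname{int}\mathcal K$.
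\end{proposition}
\begin{proof}
Let $\beta_j\in(k_j,k_{j+1})$ be a root of $\sum_ic_i/(\beta-k_i)$. Put
$\zeta^j_i=1/(\beta_j-k_i)$ and $z_j(x)=\sum_ic_i\zeta^j_ix_i$, so that $z_j(\one)=0$.
Since $(\beta_l-\beta_j)\zeta^j_i\zeta^l_i=\zeta^j_i-\zeta^l_i$, the vectors
$\one,\zeta^1,\dots,\zeta^{N-1}$ are orthogonal with the weights $c_i$. Hence
$x=y\one+\sum_jz_j(x)\zeta^j/z_j(\zeta^j)$, where $z_j(\zeta^j)>0$. Using
$k_i\zeta^j_i=\beta_j\zeta^j_i-1$, we rewrite \eqref{eq.plant} as
\[
\dot y=-y\sum_ic_ik_i+\sum_j\frac{z_j(x)}{z_j(\zeta^j)},\qquad\dot z_j=y-\beta_jz_j.
\]
This system has a Metzler matrix, which proves invariance. The other claims follow from
$z_j(x)=\sum_ic_i(x_i-x_j)/(\beta_j-k_i)$, where every term is nonnegative for a
non-increasing $x$.
\end{proof}

\section{Ultimate Bounds for Plants of Any Order}

\subsection*{A comparison principle}

A \textbf{barrier} is a $C^1$ function $W:(0,\infty)\to\mathbb R$ with $W(\infty)=0$.
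We associate with it the function
\[
\Gamma_W(k,T)\triangleq-W'(k)\frac{\e^{kT}-1}{T}-W(k).
\]
The following lemma bounds the attractor through inequalities that do not contain the
parameters $N,k_i,c_i$. Its proof uses the sliding argument familiar from maximum
principles.

\begin{lemma}\label{lem.barrier}
Let $W$ be a barrier.
\begin{enumerate}[(i)]
\item If $p(y)-L\le\Gamma_W(k,\Phi(y))$ for all $k>0$ and $y\in[\ell,L]$, then
$L\le\av{W}$.
\item If $p(y)-\ell\ge\Gamma_W(k,\Phi(y))$ for all $k>0$ and $y\in[\ell,L]$, then
$\ell\ge\av{W}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $T>0$ and $d\in\mathbb R$, the function $\rho(k)=(1-\e^{-kT})W(k)-d\e^{-kT}$ obeys
\begin{equation}\label{eq.rho}
\rho'(k)=T\e^{-kT}\bigl(d-\Gamma_W(k,T)\bigr),\quad\rho(\infty)=0.
\end{equation}
Let $\Omega(k)=1/k$. The functions $\Omega$ and $(1-\e^{-kT})\Omega$ are positive and
strictly decreasing, so they lie in $\operatorname{int}\mathcal K$.

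(i) Let $\varepsilon$ be the least real number such that
$W+\varepsilon\Omega-x\in\mathcal K$ for all $x\in\mathcal A$. Then
$\av{W+\varepsilon\Omega}\ge L$, and it suffices to show that $\varepsilon\le0$. Take
$x\in\mathcal A$ and set $y=\av{x}$, $T=\Phi(y)$, $D=D(T)$, $d=p(y)-L$. Direct
substitution gives
\begin{multline*}
W+\varepsilon\Omega-Q(x)=\rho+\varepsilon(\Omega-D\Omega)\\
+D\bigl(W+\varepsilon\Omega-x-(L-y)\one\bigr).
\end{multline*}
By \eqref{eq.rho}, $\rho$ is non-increasing and nonnegative, so $\rho\in\mathcal K$.
The vector in the last parentheses has the output $\av{W+\varepsilon\Omega}-L\ge0$ and
the same values $z_j$ as $W+\varepsilon\Omega-x$. It therefore belongs to $\mathcal K$.
If $\varepsilon>0$, the left-hand side lies in $\operatorname{int}\mathcal K$ for every
$x\in\mathcal A$. As $Q(\mathcal A)=\mathcal A$ is compact, $\varepsilon$ could then be
decreased, a contradiction.

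(ii) Take the least $\varepsilon$ with $x-W+\varepsilon\Omega\in\mathcal K$ on
$\mathcal A$, so that $\av{W-\varepsilon\Omega}\le\ell$. For $d=p(y)-\ell$, one has
$-\rho\in\mathcal K$ and
\begin{multline*}
Q(x)-W+\varepsilon\Omega=-\rho+\varepsilon(\Omega-D\Omega)\\
+D\bigl(x-W+\varepsilon\Omega-(y-\ell)\one\bigr).
\end{multline*}
The same argument shows that $\varepsilon\le0$.
\end{proof}

Suppose that $J=-W'>0$. Then $\Gamma_W$ is convex in $T$, and, wherever $J'$ exists,
\[
\partial_k\Gamma_W(k,T)=J\,\frac{\e^{kT}-1}{T}\Bigl(\frac{J'}J+T\coth\frac{kT}2\Bigr).
\]
The last factor increases strictly with $T$. Consequently, if
$\partial_k\Gamma_W(k,V)=0$ for some $V>0$, then
\begin{equation}\label{eq.sign}
\operatorname{sign}\partial_k\Gamma_W(k,T)=\operatorname{sign}(T-V).
\end{equation}

The simplest barrier is $\mu_V$. Write $\gamma_V\triangleq\Gamma_{\mu_V}$. A computation
gives $\gamma_V(0^+,T)=(T+V)/(2V)$ and
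\begin{equation}\label{eq.gamma}
\gamma_V(k,V)=1,\qquad\partial_T\gamma_V(k,V)=X(kV)/V,
\end{equation}
where
\[
X(\tau)\triangleq\frac{\tau-1+\e^{-\tau}}{(1-\e^{-\tau})^2}
=\sum_{j\ge0}\frac{(1-\e^{-\tau})^j}{j+2}.
\]
Thus $X'>0$, $X(0^+)=1/2$, and $X(\infty)=\infty$. By \eqref{eq.gamma}, relation
\eqref{eq.sign} applies to $\gamma_V$, whence
\begin{equation}\label{eq.gamma2}
\begin{aligned}
\gamma_V(k,T)&\ge(T+V)/(2V)\quad\text{for }T\ge V,\\
\gamma_V(k,T)&\le(T+V)/(2V)\quad\text{for }T\le V.
\end{aligned}
\end{equation}

\subsection*{Nested bounds on the output}

Define
\[
B_V(y)\triangleq\frac{2VG(V)\,p(y)}{2VG(V)+V+\Phi(y)}.
\]
Starting from $I_0=[m_*,M_*]$, construct $I_j=[m_j,M_j]$ by
\begin{align*}
M_{j+1}&=\min\bigl\{M_j,\ \max\nolimits_{y\in I_j}B_{\Phi(m_j)}(y)\bigr\},\\
m_{j+1}&=\max\bigl\{m_j,\ \min\nolimits_{y\in I_j}B_{\Phi(M_j)}(y)\bigr\}.
\end{align*}

\begin{theorem}\label{th.bounds}
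Let $F,\Phi$ be continuous and satisfy \eqref{eq.sat}, with $F$ non-increasing and
$\Phi$ non-decreasing. For every plant \eqref{eq.plant} and every $j\ge0$, one has
$[\ell,L]\subseteq I_j$, and all solutions satisfy
\begin{equation}\label{eq.ult}
m_j\le\liminf_{t\to\infty}y(t)\le\limsup_{t\to\infty}y(t)\le\max_{I_j}p.
\end{equation}
If $m_*<M_*$, then $m_*<m_1\le M_1<M_*$.
\end{theorem}
\begin{proof}
Let $0<V\le\Phi(\ell)$, and let $q>0$ be the maximum of $2V(p(y)-L)/(V+\Phi(y))$ over
$[\ell,L]$. By \eqref{eq.gamma2}, Lemma~\ref{lem.barrier}(i) applies to $q\mu_V$ and
gives $L\le qG(V)$. Equivalently, $L\le\max_{[\ell,L]}B_V$. For $V=\Phi(\ell)$, we have
$q\le F(\ell)$, so $L\le\Psi(\ell)$.

Let now $V\ge\Phi(L)$, and let $q>0$ be the minimum of $2V(p(y)-\ell)/(V+\Phi(y))$ over
$[\ell,L]$. Lemma~\ref{lem.barrier}(ii) gives $\ell\ge qG(V)$, that is,
$\ell\ge\min_{[\ell,L]}B_V$. For $V=\Phi(L)$, we have $q\ge F(L)$, so $\ell\ge\Psi(L)$.

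As in~\cite{MP26}, it follows that $\Psi(\Psi(\ell))\le\ell$ and $\Psi(\Psi(L))\ge L$.
Hence $\Psi\circ\Psi$ has fixed points in $(0,\ell]$ and in $[L,\infty)$, which means
that $[\ell,L]\subseteq I_0$. The bounds involving $B_V$ yield the inclusion in $I_j$
by induction. Along any solution, the state eventually becomes positive, and then
$y(t)$ decreases from $p(y_n)$ to $y_{n+1}$ between impulses. This proves
\eqref{eq.ult}.

Finally, let $y\in I_0$ and $V=\Phi(m_*)$. Since $M_*=F(m_*)G(V)$, the inequality
$B_V(y)\le M_*$ is equivalent to
\[
y+F(y)\le M_*+F(m_*)\frac{V+\Phi(y)}{2V},
\]
which holds term by term. Equality requires $y=M_*$, $F(M_*)=F(m_*)$ and
$\Phi(M_*)=\Phi(m_*)$. In that case $m_*=\Psi(M_*)=\Psi(m_*)=M_*$. So $M_1<M_*$ when
$m_*<M_*$. Exchanging $m_*$ and $M_*$ and reversing the inequalities shows that
$m_1>m_*$.
\end{proof}

For $N=1$, the inclusion $[\ell,L]\subseteq I_0$ is the attraction property of
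\cite[Lemma~2]{MP26}.

\section{Global Stability of the 1-cycle}

We say that the \textbf{two-point condition} holds on an interval
$I\subseteq(0,\infty)$ if, for all $u,v\in I$ with $u>v$,
\begin{equation}\label{eq.C}
\Phi(u)\ln\frac{v+F(v)}{u}<\Phi(v)\ln\frac{u+F(u)}{v}.
\end{equation}
For a first-order plant, it says that the elimination rate which carries the sample $u$
down to $v$ is too high to carry $v$ back up to $u$.

\begin{theorem}\label{th.main}
Let $F,\Phi$ be continuous and satisfy \eqref{eq.sat}, with $F$ non-increasing and
$\Phi$ non-decreasing.

(a) For a given plant \eqref{eq.plant}, the 1-cycle is globally stable if the two-point
condition holds on one of the intervals $I_j$, for instance on $[m_*,M_*]$.

(b) The following statements are equivalent:
\begin{enumerate}[(i)]
\item the 1-cycle is globally stable for every plant \eqref{eq.plant} of every order;
\item the 1-cycle is globally stable for every plant \eqref{eq.plant} with $N=1$;
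\item no plant \eqref{eq.plant} with $N=1$ gives rise to a 2-cycle;
\item the two-point condition holds on $(0,\infty)$.
\end{enumerate}
\end{theorem}

Part (a) contains \cite[Corollary~1]{MP26}, because \eqref{eq.C} is vacuous when
$m_*=M_*$.

The proof rests on two incompatible estimates of $G$. To state them, put
$h(y)\triangleq\ln(p(y)/y)$, which is strictly decreasing on $(0,\infty)$, and
\[
S\triangleq\Phi(\ell),\quad U\triangleq\Phi(L),\quad
\kappa\triangleq\frac{h(\ell)+h(L)}{S+U}.
\]
The two logarithms in \eqref{eq.C} add up to $h(u)+h(v)$. So the two-point condition on
$[\ell,L]$ implies, for $\ell\le v\le u\le L$,
\begin{equation}\label{eq.med}
\frac{\ln(p(v)/u)}{\Phi(v)}\le\frac{h(u)+h(v)}{\Phi(u)+\Phi(v)}
\le\frac{\ln(p(u)/v)}{\Phi(u)},
\end{equation}
with both inequalities strict if $v<u$.

\subsection*{The estimate from the lower end of the attractor}

\begin{proposition}\label{prop.low}
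If $\ell<L$ and the two-point condition holds on $[\ell,L]$, then
$G(S)<\mu_S(\kappa)$.
\end{proposition}
\begin{proof}
Let $y\in[\ell,L]$ and $T=\Phi(y)\in[S,U]$. By \eqref{eq.med} for the pair $(y,\ell)$,
\begin{equation}\label{eq.low}
\begin{aligned}
\ln\frac{p(y)}\ell&\ge T\,\frac{h(y)+h(\ell)}{T+S}\\
&\ge\kappa\,\frac{T(S+U)}{T+S}\ge\kappa\,\frac{T+U}2.
\end{aligned}
\end{equation}
The last step amounts to $(U-T)(T-S)\ge0$. The first step is strict for $y>\ell$, and
the second for $y<L$. Define
\[
W(k)=\begin{cases}
\ell+\nu\,(\mu_S(k)-\mu_S(\kappa)),&k\le\kappa,\\
\ell\,\mu_U(k)/\mu_U(\kappa),&k\ge\kappa,
\end{cases}
\]
where $\nu>0$ makes $W'$ continuous. By \eqref{eq.sign} for $\gamma_S$ and $\gamma_U$,
the function $\Gamma_W(\cdot,T)$ attains its maximum at $\kappa$. There,
\[
\ell+\Gamma_W(\kappa,T)=\ell\e^{\kappa(T+U)/2}
\frac{U\sinh(\kappa T/2)}{T\sinh(\kappa U/2)}<p(y),
\]
because the fraction is at most one and \eqref{eq.low} is strict. By compactness of
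$[\ell,L]$, Lemma~\ref{lem.barrier}(ii) applies to $(1+\epsilon)W$ for some
$\epsilon>0$. Thus $\av{W}<\ell$.

The positive ratio $\mu_U'/\mu_S'$ has the logarithmic derivative
$S\coth(kS/2)-U\coth(kU/2)\le0$. Since $\mu_S'<0$, this gives $W'\ge\nu\mu_S'$ for
$k\ge\kappa$. Therefore $W\ge\ell+\nu(\mu_S-\mu_S(\kappa))$ for all $k$, and
$\nu(G(S)-\mu_S(\kappa))\le\av{W}-\ell<0$.
\end{proof}

\subsection*{Two auxiliary lemmas}

At the upper end, the points $(\Phi(y),p(y)-L)$ will be shown to lie below a concave
broken line. The next lemma builds a barrier for such a line by letting the period $V$
in $\mu_V$ vary with $k$.

\begin{lemma}\label{lem.lines}
Let $0<S\le U$, $\theta>S$, and $\alpha>1/2$ be arbitrary, and let
\begin{equation}\label{eq.E}
E(T)\triangleq\min\Bigl\{\frac{\theta+S}2+\alpha(T-\theta),\ \frac{T+\theta}2\Bigr\}.
\end{equation}
There is a barrier $W\le S\mu_S$ with $\Gamma_W(k,T)\ge E(T)$ for all $k>0$ and
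$T\in[S,U]$.
\end{lemma}
\begin{proof}
The two lines meet at a point $T_c>\theta$ given by $2\alpha(T_c-\theta)=T_c-S$.
Enlarging $U$, we may assume that $U>T_c$. Let $\sigma(T)$ be the slope of $E$, equal
to $\alpha$ for $T<T_c$ and to $1/2$ for $T\ge T_c$.

\emph{Step 1: a scalar differential equation.} Put
\begin{equation}\label{eq.psi}
\psi(r,\sigma)\triangleq\sup_{\tau>0}\Bigl(\frac{r\tau}{\e^\tau-1}-\sigma\e^{-\tau}\Bigr).
\end{equation}
This function is nonnegative, is Lipschitz in $r$, and vanishes for $r\le0$. From
$\tau/(\e^\tau-1)\le\e^{-\tau/2}$ we get $\psi\le r^2/(4\sigma)$. The expression in
parentheses tends to $r-\sigma$ as $\tau\to0$ and has the derivative
$\e^{-\tau}(\sigma-rX(\tau))$. Hence $\psi(1,1/2)=1/2$. For $0<r<2\sigma$, the supremum
is attained where $rX(\tau)=\sigma$, and $\psi>r-\sigma$.

Let $R$ be the continuous solution on $[S,U]$ of
\[
R'=\sigma(T)+\psi(R/T,\sigma(T)),\qquad R(S)=E(S).
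\]
We claim that $R(T)<T$. On $[S,T_c]$, the affine function
$\bar R(T)=E(T)+(T-S)/(4\alpha)$ has slope $\alpha+1/(4\alpha)>1$, and
$\bar R(T_c)=T_c$. So $\bar R(T)<T$ for $T<T_c$. We have $R(S)=\bar R(S)$, and
$R'<\bar R'$ as long as $R<T$. It follows that $R<\bar R\le T$ on $(S,T_c]$. On
$[T_c,U]$, the identity function solves the same equation, and the claim follows by
uniqueness.

\emph{Step 2: construction of $W$.} The function $R$ increases, $R\ge E$, and
$E(\theta)>0$. The set where $R>0$ is therefore either $[S,U]$ or an interval
$(T_z,U]$ with $S\le T_z<\theta$ and $R(T_z)=E(T_z)=0$. On this set, $r=R/T$ lies in
$(0,1)$ and satisfies $Tr'=\sigma+\psi-r>0$. The equation
\begin{equation}\label{eq.khat}
r(T)\,X(\hat k(T)T)=\sigma(T)
\end{equation}
thus defines a strictly decreasing function $\hat k>0$. It is $C^1$ with negative
derivative, except for a downward jump at $T_c$. In the second case,
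$\hat k(T)\to\infty$ as $T\downarrow T_z$.

Let $V(k)$ be the inverse of $\hat k$, extended by constants: $V=U$ for
$k\le\hat k(U)$, $V=T_c$ across the jump, and, in the first case, $V=S$ for
$k\ge\hat k(S)$. Then $V$ is continuous and piecewise $C^1$ on $(0,\infty)$. Set
$W(k)\triangleq w(k,V(k))$, where
\[
w(k,T)\triangleq R(T)\mu_T(k)+R(T)-E(T).
\]
In both cases $W(\infty)=0$. With $\tau=kT$,
\[
(1-\e^{-\tau})\,\partial_Tw=\psi(r,\sigma)
-\Bigl(\frac{r\tau}{\e^\tau-1}-\sigma\e^{-\tau}\Bigr),
\]
which vanishes at $k=\hat k(T)$. At all but finitely many $k$, therefore, either $V'=0$
or $\partial_Tw(k,V)=0$, and so $W'(k)=R(V)\mu_V'(k)$ with $V=V(k)$. The right-hand
side is continuous and negative. Hence $W$ is a barrier, and
\[
\Gamma_W(k,T)=R(V)\bigl(\gamma_V(k,T)-1\bigr)+E(V).
\]

\emph{Step 3: $\Gamma_W\ge E$.} By \eqref{eq.gamma}, the convex function
$\Gamma_W(k,\cdot)$ equals $E(V)$ at $T=V$ and has the slope $r(V)X(kV)$ there. By
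\eqref{eq.khat}, this slope is $\sigma(V)$ when $k$ is in the range of $\hat k$. On the
three intervals where $V$ is constant, it is at most $1/2$ for $V=U$, lies in
$[1/2,\alpha]$ for $V=T_c$, and is at least $\alpha$ for $V=S$. In each case, the
tangent at $V$ lies above the concave function $E$ on $[S,U]$.

\emph{Step 4: $W\le S\mu_S$.} Differentiate the identity $\Gamma_W(k,V(k))=E(V(k))$.
At all but finitely many $k$, either $V'=0$ or the slopes in $T$ agree, so
$\partial_k\Gamma_W(k,V)=0$. Since $S\le V$, relation \eqref{eq.sign} shows that
$\Gamma_W(\cdot,S)$ is non-increasing. Apply \eqref{eq.rho} with $T=d=S$, that is, to
$\rho=(1-\e^{-kS})(W-S\mu_S)$. The derivative $\rho'$ changes sign at most once, from
negative to positive. As $\rho(0^+)=S(R(U)/U-1)<0$ and $\rho(\infty)=0$, we conclude
that $\rho\le0$.
\end{proof}

The second lemma serves to remove the logarithms from \eqref{eq.med}. Let
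$\Lambda(P)\triangleq(P-1)/\ln P$ for $P>1$ and $\Lambda(P)\triangleq1$ for $P\le1$.
This function is continuous and non-decreasing.

\begin{lemma}\label{lem.log}
Let $0<A\le\ln(1+f)$. For $0<s\le1$, put
\[
h_f(s)\triangleq\ln\frac{s+f}s,\quad H_f(s)\triangleq(A+h_f(s))\,\Lambda(s+f).
\]
Then $H_f$ is non-increasing. If $0<v\le u\le1$ and $u+f\ge1$, then
\begin{equation}\label{eq.log}
\frac{2\ln((u+f)/v)}{h_f(u)+h_f(v)}\,H_f(u)\le H_f(v)+2(u-v).
\end{equation}
\end{lemma}
\begin{proof}
Write $P=s+f$ and $\eta(s)=(s+P)/(2sPh_f(s))$. Notice that $A\le h_f$ and
$h_f\le\sinh h_f=f(s+P)/(2sP)$. The latter means that $\eta\ge1/f$. For $P>1$, one has
$\Lambda'\ln P=1-\Lambda/P$. Since the logarithmic mean exceeds the harmonic mean,
$\Lambda\ge2P/(1+P)$, and hence $\Lambda'\le\Lambda/(1+P)$. Consequently,
\[
H_f'=(A+h_f)\Lambda'-\frac{f\Lambda}{sP}
\le\frac{f\Lambda}{sP}\Bigl(\frac{s+P}{1+P}-1\Bigr)\le0.
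\]
For $P<1$, $H_f'=-f/(sP)<0$. This proves monotonicity.

Next we show that, for $0<s\le u$ with $P\ne1$,
\begin{equation}\label{eq.diff}
H_f(u)\,\eta(s)+H_f'(s)\le2.
\end{equation}
If $P<1$, concavity of the logarithm gives
\[
H_f(u)\le H_f(1-f)\le-2\ln(1-f)\le2Ph_f(s).
\]
The left-hand side of \eqref{eq.diff} is then at most $2+f/s-f/(sP)\le2$. If $P>1$, it
is at most
\[
H_f\eta+H_f'=2+(A+h_f-2\ln P)\Lambda'-(h_f-A)\Lambda\eta,
\]
evaluated at $s$. This expression increases with $A$, so we may take $A=\ln(1+f)$. With
$\delta_t=\ln\frac{1+t}{s+t}$, it is then at most
\[
2+\Lambda\Bigl(\frac{\delta_0+\delta_f}{1+P}-\frac{\delta_0-\delta_f}{f}\Bigr).
\]
The term in parentheses is nonpositive exactly when
$(1+s+2f)\delta_f\le(1+s)\delta_0$. This is trivial for $s=1$. For $s<1$,
\[
(1+s+2t)\delta_t=2(1-s)\frac{\artanh\xi}{\xi},\quad\xi=\frac{1-s}{1+s+2t},
\]
which decreases with $t$. Thus \eqref{eq.diff} holds.

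As a function of $g=\ln(sP)$, $h_f$ has the increasing derivative $-f/(2s+f)$ and is
therefore convex. Its mean in $g$ over the interval corresponding to $[v,u]$ is at most
$(h_f(u)+h_f(v))/2$. Since $\eta\,ds=dg/(2h_f)$, Jensen's inequality yields
\[
\int_v^u\eta\,ds\ge\frac{g(u)-g(v)}{h_f(u)+h_f(v)}
=\frac{2\ln((u+f)/v)}{h_f(u)+h_f(v)}-1.
\]
Integration of \eqref{eq.diff} over $[v,u]$ now gives \eqref{eq.log}.
\end{proof}

\subsection*{The estimate from the upper end of the attractor}

\begin{proposition}\label{prop.up}
If $\ell<L$ and the two-point condition holds on $[\ell,L]$, then
$G(S)\ge\mu_S(\kappa)$.
\end{proposition}
\begin{proof}
Replacing $x$, $F(y)$, $\Phi(y)$ by $x/L$, $F(Ly)/L$, $\Phi(Ly)$ preserves
\eqref{eq.C} and $S,U,\kappa$. So let $L=1$, and put
\[
A=h(1),\qquad P_*=\e^{\kappa S},\qquad q=(P_*-1)/S.
\]
It suffices to find a barrier $W\le S\mu_S$ with
\begin{equation}\label{eq.goal}
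p(y)-1\le q\,\Gamma_W(k,\Phi(y)),\quad k>0,\ y\in[\ell,1].
\end{equation}
Indeed, Lemma~\ref{lem.barrier}(i) then gives $1\le qSG(S)=G(S)/\mu_S(\kappa)$.

\emph{Step 1: a bound on $H_f$.} For $v\in[\ell,1]$ and $f=F(v)$, we have
$A\le\ln(1+f)$, so Lemma~\ref{lem.log} applies. We claim that
\begin{equation}\label{eq.H}
H_f(v)\le(A+h(\ell))\Lambda(P_*)=q(S+U).
\end{equation}
This is clear if $p(v)\le P_*$. Otherwise, set $s=P_*-f<v$. By \eqref{eq.med} for the
pair $(1,\ell)$, one has $p(\ell)\le P_*$, whence $s\ge\ell$ and $h_f(s)\le h(\ell)$.
Now \eqref{eq.H} follows from $H_f(v)\le H_f(s)$.

\emph{Step 2: the line of slope $1/2$.} Let $u$ maximize $p(y)-q\Phi(y)/2$ on
$[\ell,1]$. Write $T_u=\Phi(u)$ and define $\theta$ by $p(u)-1=q(T_u+\theta)/2$. Then
\begin{equation}\label{eq.line1}
p(y)-1\le q\,(\Phi(y)+\theta)/2,\qquad y\in[\ell,1].
\end{equation}
If $\theta\le S$, then $W=S\mu_S$ satisfies \eqref{eq.goal} by \eqref{eq.gamma2}.
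Assume from now on that $\theta>S$. In particular, $p(u)>1$.

\emph{Step 3: a three-point inequality.} Let $v\in[\ell,u]$ and $f=F(v)$. The choice of
$u$ and $\Phi(v)\le T_u$ imply $p(v)\le p(u)$. So $u'=p(u)-f$ lies in $[v,u]$, and
$h(u)\le h_f(u')$. From \eqref{eq.med} for the pairs $(1,u)$ and $(u,v)$,
\begin{gather*}
(U+T_u)(p(u)-1)\le T_u\,(A+h(u))\,\Lambda(p(u)),\\
\frac{T_u}{T_u+\Phi(v)}\le\frac{\ln(p(u)/v)}{h(u)+h(v)}.
\end{gather*}
The function $t\mapsto(A+t)/(h(v)+t)$ is non-decreasing, because $A\le h(v)$. Using
this, \eqref{eq.log}, and \eqref{eq.H}, we obtain
\begin{align*}
2\,\frac{U+T_u}{T_u+\Phi(v)}(p(u)-1)
&\le\frac{2\ln(p(u)/v)}{h_f(u')+h_f(v)}H_f(u')\\
&\le q(S+U)+2(p(u)-p(v)).
\end{align*}
After rearrangement, this reads
\begin{equation}\label{eq.three}
p(v)-1\le q\,Z(\Phi(v)),\qquad v\in[\ell,u],
\end{equation}
where
\[
Z(T)\triangleq\frac{S+U}2-\frac{T_u+\theta}2\cdot\frac{U-T}{T_u+T}.
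\]

\emph{Step 4: the steeper line.} For $v=u$, inequality \eqref{eq.three} becomes
$(T_u+\theta)(T_u+U)\le2T_u(S+U)$. Since $S\le T_u\le U$, it forces $\theta\le U$.
Equality would require $S=T_u=U$, contrary to $\theta>S$. Hence $\theta<U$, and
\[
\alpha\triangleq Z'(\theta)=\frac{T_u+U}{2(T_u+\theta)}>\frac12.
\]
The function $Z$ is concave, and $Z(\theta)=(\theta+S)/2$. So \eqref{eq.three} gives,
for $y\in[\ell,u]$,
\begin{equation}\label{eq.line2}
p(y)-1\le q\Bigl(\frac{\theta+S}2+\alpha(\Phi(y)-\theta)\Bigr).
\end{equation}
For $y\in[u,1]$, we have $p(y)-p(u)\le q(\Phi(y)-T_u)/2\le q\alpha(\Phi(y)-T_u)$, so
\eqref{eq.line2} holds there too. By \eqref{eq.line1} and \eqref{eq.line2},
$p(y)-1\le qE(\Phi(y))$ on $[\ell,1]$, with $E$ from \eqref{eq.E}. The barrier of
Lemma~\ref{lem.lines} satisfies \eqref{eq.goal}.
\end{proof}

\subsection*{Proof of Theorem~\ref{th.main}}

(a) By Theorem~\ref{th.bounds}, the two-point condition holds on $[\ell,L]$. If
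$\ell<L$, Propositions~\ref{prop.low} and~\ref{prop.up} contradict each other. Thus
$\ell=L$, and Proposition~\ref{prop.attr} applies.

(b) The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate, and
(iv)$\Rightarrow$(i) follows from (a). The remaining one is an intermediate value
argument of the kind used in~\cite{Coppel55}. Suppose that \eqref{eq.C} fails for some
$u>v>0$. Take $N=1$ and $k_1=\ln(p(u)/v)/\Phi(u)>0$. Then $Q(u)=v$ and $Q(v)\ge u$.
Since $Q(Q(x))<x$ for large $x$, the map $Q\circ Q$ has a fixed point in $[u,\infty)$.
The only fixed point of $Q$ lies in $(0,u)$, because $Q(0)>0$ and $Q(u)<u$. Hence there
is a 2-cycle, and (iii) fails. \hfill$\blacksquare$

\subsection*{Conditions for design}

\begin{corollary}\label{cor.slope}
Let $F,\Phi$ be as in Theorem~\ref{th.main}.

(a) If $\Phi$ is constant, the 1-cycle is globally stable for all plants
\eqref{eq.plant} if and only if $y(y+F(y))$ is strictly increasing on $(0,\infty)$.

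(b) If $F,\Phi$ are locally Lipschitz and
\begin{equation}\label{eq.slope}
|F'(y)|+\frac{F_2}{\Phi_1}\Phi'(y)\le2\quad\text{for almost all }y>0,
\end{equation}
the 1-cycle is globally stable for all plants \eqref{eq.plant}. The constant $2$ cannot
be increased.
\end{corollary}
\begin{proof}
For constant $\Phi$, \eqref{eq.C} reads $vp(v)<up(u)$, which proves (a). For (b), let
$u>v>0$. The number $2(\Phi(u)F(v)-\Phi(v)F(u))$ equals
\begin{multline*}
(\Phi(u)+\Phi(v))(F(v)-F(u))\\+(F(u)+F(v))(\Phi(u)-\Phi(v)).
\end{multline*}
By \eqref{eq.sat} and \eqref{eq.slope}, it is at most $2(u-v)(\Phi(u)+\Phi(v))$.
Equivalently,
\begin{equation}\label{eq.lin}
\Phi(u)(p(v)-u)\le\Phi(v)(p(u)-v).
\end{equation}
If $p(v)\le u$, then \eqref{eq.C} is obvious. Otherwise, strict convexity makes the
mean of $1/t$ over $[u,p(v)]$ smaller than its mean over the larger concentric interval
$[v,u+F(v)]$. The latter is at most its mean over $[v,p(u)]$. Multiplying the sides of
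\eqref{eq.lin} by the first and the last of these means gives \eqref{eq.C}.

Finally, take $\Phi$ constant. Let $F$ have the slope $-(2+\epsilon)$ on a short
interval in $y>F_2/\epsilon$ and be constant on either side. On that interval
$(yp(y))'=F(y)-\epsilon y<0$, so some first-order plant has a 2-cycle.
\end{proof}

\begin{remark}
Necessity in Theorem~\ref{th.main}(b) refers to the family of all plants. One particular
plant can be globally stable although \eqref{eq.C} fails, because the 2-cycle may belong
to another elimination rate. For this reason, and because it allows non-monotone
modulation, the contraction test \cite[Lemma~1]{MP26} is not a special case of the
theorem.
\end{remark}

\section{Dosing example}

The paracetamol model used in~\cite{MP26} has $N=1$ and $k_1=0.28\,\mathrm{h}^{-1}$,
with the concentration corridor $[10,20]$\,mg/L. In \eqref{eq.corridor}, this gives
$\lambda=10$ and $T=\ln2/k_1$. Below, $\sat_{[a,b]}$ denotes clipping to $[a,b]$.

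\paragraph*{Amplitude modulation}
Let $\Phi\equiv T$ and, for $y>0$,
\[
F(y)=\sat_{[2,18]}\bigl(20\,(10/y)^{0.9}-y\bigr).
\]
Then \eqref{eq.corridor} holds, $G(T)=1$, and $\Psi=F$. Since $F(2)=18$ and $F(18)=2$,
one has $[m_*,M_*]=[2,18]$. Moreover, $Q'(9)=-(10/9)^{0.9}<-1$. Neither global test
of~\cite{MP26} applies. However, $yp(y)$ is proportional to $y^{0.1}$ outside saturation
and increases in saturation as well. By Corollary~\ref{cor.slope}(a), the 1-cycle is
globally stable.

\paragraph*{Frequency modulation}
Let $F\equiv10$ and
\[
\Phi(y)=\sat_{[1.5,\,8]}\bigl(\ln(1+y/10)/0.28\bigr).
\]
For the nominal plant, $Q(y)=10$ outside saturation, so the corridor is reached from
there in one step. The left-hand side of \eqref{eq.slope} does not exceed
$\e^{-0.42}/0.42<1.6$, and Corollary~\ref{cor.slope}(b) applies.

Both controllers keep the 1-cycle globally stable when the nominal model is replaced by
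any plant \eqref{eq.plant}. The position of the 1-cycle does depend on the plant,
through the equation $y_*=\Psi(y_*)$.

\section*{Conclusions}

For relaxation systems under bounded monotone pulse-modulated negative feedback, a
controller that globally stabilizes the 1-cycle of every first-order plant does so in
every order. Such controllers are characterized by inequality \eqref{eq.C}. The
comparison principle behind this result also extends and tightens the known ultimate
bounds. The proofs give no convergence rate, and an exact criterion for a single plant
of higher order is not obtained here.

\end{document}
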